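# Matching bounds on the gain from reshuffling in parallel sequential Monte Carlo optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the parallel sequential Monte Carlo optimizer of Akyildiz, Crisan and Míguez, $M$ samplers with $N$ particles each read the $n$ components of a finite sum in independent random orders. We determine the worst-case error of the best sampler. We assume that the components have $s$ bounded derivatives on $[0,1]^d$, that mini-batches have size one, and that particles are jittered with probability $N^{-1/2}$ by a kernel with density bounded above and below. We take $N$ large and $\log M$ at most a small power of $N$.

Let $\nu=\max\{2,d/s\}$. For $d\ne2s$ and large $n$, the error in the average cost is of order $1/(\log N\,(\log 2M)^{2/\nu})$, except that for $d>2s$ it stops at order $(\log N)^{-(d+2s)/(d-2s)}$. This floor holds for every data order, and also for samplers that can copy one another. Consequently, for $d\ne 2s$, reshuffling lowers the total number of particles needed to minimize the sum to within a constant from $\exp\Theta(\sqrt n)$ to $\exp\Theta(n^{\nu/(2\nu+2)})$. No rule for choosing among the samplers does better. The upper bounds rest on a small-ball inequality for randomly permuted smooth functions.

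## 1 Introduction

Many estimation tasks lead to a problem of the form

$$\min_{\theta\in\Theta} f(\theta),\qquad f=\sum_{i=1}^n f_i,\tag{1.1}$$

where $n$ is large and only values of individual components are available. Akyildiz, Crisan and Míguez (2020) proposed the parallel sequential Monte Carlo optimizer (PSMCO) for this setting. Each of $M$ workers reads the components in its own random order. It weights and resamples $N$ particles, and moves them with the jittering kernels of Crisan and Míguez (2018).

Those authors prove that each worker has error $O(N^{-(1-\varepsilon)/(2d+2)})$ for fixed $n$. They do not track the dependence on $n$, and $M$ plays no role in the bound. They suggest that giving the workers different orders is beneficial, and that interaction as in the island model (Vergé et al. 2015) might help further.

Other analyses address different questions. Adding data sequentially to a static target goes back to Chopin (2002), and Liu and West (2001) discuss the information lost through artificial moves. Gerber and Douc (2022) study decaying artificial dynamics on an i.i.d. stream. The finite-sample bounds of Mathews and Schmidler (2022) and Le Fay, Chopin and Vihola (2026) use kernels that preserve the current target, which jittering does not. Del Moral and Gerber (2026) prove time-uniform bounds with model-dependent constants, whereas the jittered model changes with $N$. Golowich et al. (2026) give lower bounds for myopic particle filters in language-model inference. We know of no earlier bound that quantifies the effect of reshuffling across workers.

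In this paper we prove upper and lower bounds for the best worker that match up to constant factors. The setting is the one described in the abstract and fixed in Assumptions 1–3. The table gives the order of $\log(MN)$ needed to minimize $f$ to within a constant.

| Data orders | $d<2s$ | $d>2s$ |
|---|---|---|
| One random order, shared by all workers | $n^{1/2}$ | $n^{1/2}$ |
| Independent random orders | $n^{1/3}$ | $n^{d/(2d+2s)}$ |
| The best order for the instance | $O(\log n)$ | $n^{1/2-s/d}$ |

Thus reshuffling saves a superpolynomial factor, but the cost remains superpolynomial. For $d>2s$ no choice of order makes it polynomial. In our hard instances the sum $f$ is a strongly convex quadratic.

The tools have several precedents. Partial colouring is due to Beck (1981) and Spencer (1985), and Hadamard matrices are the classical obstruction to balancing. Matoušek (1995) and Mendelson (2011) combine partial colouring with metric entropy. Kuelbs and Li (1993) link entropy to Gaussian small balls. Closest to our Theorem 1 is the work of Akbas and Sra (2026). They prove small-ball bounds for random signs with a Frobenius-norm exponent, and control prefix sums by recursive halving. We need instead the probability that a uniform permutation is balanced, with an exponent governed by smoothness.

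Section 2 states this inequality and Section 3 specifies the algorithm. Section 4 contains the main results, Section 5 constructs the hard instances, and Section 6 concludes. The remaining proofs are in the Appendix.

### Notation

Let $\Theta=[0,1]^d$, let $s\ge1$ be an integer, and write $\bar f=f/n$. We put

$$L=\log N,\qquad b=\log(2M),\qquad \nu=\max\{2,d/s\}.$$

Positive constants $c,C$ may change from line to line. They depend only on $d$, $s$ and the constant $A$ of Assumption 2. We write $x\asymp y$ when $cy\le x\le Cy$. Distances in $\Theta$ are taken in the maximum norm.

## 2 Data orders as a balancing problem

**Assumption 1.** Each $f_i$ belongs to $C^s(\Theta)$, and $\|\mathsf D^\alpha f_i\|_\infty\le1$ for $|\alpha|\le s$.

We call such a family an *instance*. Its components are $d$-Lipschitz. For a sequence of indices $\sigma(1),\dots,\sigma(n)$, define

$$F_{u,t}=\sum_{v=u+1}^t f_{\sigma(v)},\qquad D_{u,t}=F_{u,t}-(t-u)\bar f .$$

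Over $W$ steps of a random order, the imbalance $D_{u,t}$ can typically be of order $\sqrt W$. The next result bounds from below the chance that it is much smaller.

**Theorem 1.** *Let Assumption 1 hold, let $d\ne2s$, and let $\sigma$ be a uniform permutation. If $1\le W\le n$ and $r\ge W^{1/2-1/\nu}+\log W$, then*

$$\mathbb P\Big(\max_{t\le W}\|D_{0,t}\|_\infty\le Cr\Big)\ge\exp\big(-C(\sqrt W/r)^\nu\big).$$

*Proof.* See Appendix A.1. ∎

**Remark 1.** When $d=2s$, Theorem 1 and Theorem 2 below hold with $\nu$ replaced by any fixed number larger than 2, on which the constants then depend. The proofs cover this case.

## 3 The algorithm

We consider PSMCO with a uniform prior, mini-batches of size one and multinomial resampling.

> **Algorithm 1** (one worker, with order $\sigma$)
>
> Draw $N$ independent uniform points in $\Theta$. For $t=1,\dots,n$:
> 1. Move each particle independently with the kernel $\kappa$.
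> 2. Weight the moved particles by $e^{-f_{\sigma(t)}}$, and let $z_t$ be the average weight.
> 3. Resample $N$ particles. Denote their empirical measure by $\pi^N_t$.

Unless stated otherwise, the $M$ workers use independent uniform permutations.

We also consider *coordinated* workers. Before each iteration, a controller who knows the instance and the whole past may replace workers by copies of other workers. It then chooses the next index for each worker, with repetitions allowed. A copy inherits the history of its parent.

### 3.1 Jittering kernel

**Assumption 2.** The kernel is $\kappa(\mathrm d\theta|\theta')=(1-\epsilon)\delta_{\theta'}(\mathrm d\theta)+\epsilon\,\tau(\theta|\theta')\mathrm d\theta$, where $\epsilon=N^{-1/2}$ and $A^{-1}\le\tau\le A$ on $\Theta\times\Theta$.

A Gaussian or Student kernel of fixed scale, conditioned on $\Theta$, is a valid choice of $\tau$.

### 3.2 Estimating a minimizer

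We use the bandwidth $h=\lfloor N^{1/(2d+2)}\rfloor^{-1}$ of Akyildiz et al. (2020). Worker $m$ convolves $\pi_n^N$ with the Gaussian density of covariance $h^2I$. It returns a particle $\hat\theta^{(m)}$ at which the result is largest. We study

$$\mathcal E^{(m)}=\bar f(\hat\theta^{(m)})-\min\bar f,\qquad \mathcal E_\star=\min_{m\le M}\mathcal E^{(m)}.$$

Every selection rule, including the marginal likelihood rule of PSMCO, has error at least $\mathcal E_\star$. Evaluating $f$ at the $M$ candidates attains it. This extra pass costs $Mn$ component evaluations, compared with $MNn$ for the run itself.

**Assumption 3.** $N\ge N_0$ and $b\le N^\beta$, where $N_0$ is a sufficiently large constant and $0<\beta\le 1/(40(d+2))$ is a sufficiently small one.

## 4 Analysis

We examine the last $W$ iterations, where

$$1\le W\le\min\{n,N^{2\beta}\},\qquad t_0=n-W.\tag{4.1}$$

In particular, $W^{d+2}\le N^{1/20}$. Partition $\Theta$ into cubic cells $Q$ of side $h$, with centres $x_Q$. For a given worker, define

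$$\rho_t(Q)=h^{-d}\pi_t^N(Q),\qquad Z_t=\prod_{u=t_0+1}^tz_u,\qquad \gamma_t(Q)=Z_t\rho_t(Q).$$

Then $Z_{t_0}=1$ and $Z_t=h^d\sum_Q\gamma_t(Q)$. Jittering keeps every cell populated, so the particle system follows a renewal equation up to constant factors.

**Lemma 1.** *Under Assumptions 1–3 and (4.1), there is an event $\Omega_W$ of probability at least $1-1/N$ on which every worker satisfies $\rho_0(Q)\asymp1$ and*

$$\gamma_t(Q)\asymp\rho_{t_0}(Q)e^{-F_{t_0,t}(x_Q)}+\epsilon\sum_{u=t_0}^{t-1}Z_ue^{-F_{u,t}(x_Q)}\tag{4.2}$$

*for all cells $Q$ and all $t_0\le t\le n$. This also holds for coordinated workers.*

*Proof.* See Appendix A.2. ∎

Call an order *$W$-calm* if $\|D_{u,n}\|_\infty\le L/20$ for all $t_0\le u\le n$.

**Proposition 1.** *In the setting of Lemma 1, on $\Omega_W$, every worker with a $W$-calm order has error at most $CL/W$. If $W=n$, its error is at most $C/n$.*

*Proof.* See Appendix A.3. ∎

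Theorem 1 tells us how long a calm window one of the $M$ workers can expect. Its length is of order

$$W_\star=\min\big\{L^2b^{2/\nu},\ L^{2\nu/(\nu-2)}\big\},$$

where the second term is omitted if $\nu=2$.

**Theorem 2.** *Let Assumptions 1–3 hold and let $d\ne2s$. There are constants $c_\star,C_\star$ such that, for every instance, with probability at least $9/10$,*

$$\mathcal E_\star\le\begin{cases}C_\star L/W_\star&\text{if } n>c_\star W_\star,\\ C_\star/n&\text{if } n\le c_\star W_\star.\end{cases}$$

*Proof.* See Appendix A.4. ∎

The next result shows that both the rate and the location of the transition are sharp.

**Theorem 3.** *Let Assumptions 2 and 3 hold, let $d,s$ be arbitrary, and let $n\ge CW_\star$. There is an instance, depending on $(n,N,M)$, with $C^\infty$ components and a strongly convex quadratic sum, for which*

$$\mathbb P\big(\mathcal E_\star\ge cL/W_\star\big)\ge9/10 .$$

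*If all workers share one uniform permutation, the same statement holds with $L^2$ in place of $W_\star$.*

For $d>2s$, part of the obstruction does not depend on the order at all.

**Theorem 4.** *Let Assumptions 2 and 3 hold, let $d>2s$, and let $n\ge CL^{2d/(d-2s)}$. There is an instance of the same kind such that, for coordinated workers and every controller,*

$$\mathbb P\big(\mathcal E_\star\ge cL^{-(d+2s)/(d-2s)}\big)\ge1-1/N .$$

*Proof of Theorems 3 and 4.* See Section 5 and Appendix A.6. ∎

Say that $(N,M)$ *suffices* if, for every instance of size $n$, with probability at least $9/10$ some worker has $f(\hat\theta^{(m)})-\min f\le C_\star$.

**Corollary 1.** *Let $d\ne2s$, let $n$ be large, and let Assumptions 1–3 hold.*

*(a) With independent orders, $(N,M)$ suffices if*

$$\log N\ge C\sqrt n\,\min\{\log 2M,\ n\}^{-1/\nu},$$

*and only if this holds with $c$ in place of $C$. The least sufficient value of $\log(MN)$ is of order $n^{\nu/(2\nu+2)}$.*

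*(b) With one shared random order, that value is of order $\sqrt n$.*

*(c) With orders chosen for the instance, it is $O(\log n)$ if $d<2s$, and of order $n^{1/2-s/d}$ if $d>2s$.*

*Proof.* See Appendix A.7. ∎

### 4.1 Discussion

Theorem 3 limits any refinement of the error bounds of Akyildiz et al. (2020). Suppose that a single worker satisfies $f(\hat\theta)-\min f\le K_nN^{-a}$ with probability at least $1/2$, for all smooth instances and all $N\ge N_0$. Taking $L$ to be a small multiple of $\sqrt n$ gives $K_n\ge e^{ca\sqrt n}$ for large $n$, whatever the exponent $a>0$.

Parts (a) and (b) of Corollary 1 show that the gain from parallelization comes from the distinct orders. Independence of the particle systems alone does not produce it.

The lower bounds concern this algorithm and are not oracle bounds for (1.1). Summing all components on a fixed grid of $N$ points has average error $O(N^{-1/d})$. The upper bounds concern the best worker, and we do not claim them for the marginal likelihood rule.

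## 5 Hard instances

Fix $W\ge L$ satisfying (4.1) and $n\ge8W$, and an integer $k\ge1$. Put

$$q(\theta)=\frac1{4d}\sum_{l=1}^d\Big(\theta_l-\frac14\Big)^2,\qquad \mu=\frac L{10W}.$$

Rescale a fixed odd $C^\infty$ bump to $k$ disjoint cubes of side $1/(2\lceil k^{1/d}\rceil)$. This gives functions $\psi_1,\dots,\psi_k$ with disjoint supports in $\{\theta_1>1/2\}$, with all derivatives of order at most $s$ bounded by $1/2$, and with

$$\max\psi_j=-\min\psi_j=a_0k^{-s/d}$$

for a constant $a_0\in(0,1/2]$. Given a matrix $\xi\in[-1,1]^{n\times k}$ whose columns sum to zero, set

$$f_i=\mu q+\sum_{j=1}^k\xi_{ij}\psi_j.\tag{5.1}$$

Assumption 1 holds, $\bar f=\mu q$, and

$$\max D_{u,t}=-\min D_{u,t}=a_0k^{-s/d}\max_j\Big|\sum_{v=u+1}^t\xi_{\sigma(v)j}\Big|.\tag{5.2}$$

Whenever a bump is penalized at one point, it is rewarded equally at another. The population does better by moving between such points than by returning to the minimizer. To make this precise, call an order *$W$-rough* if $\|D_{u,t}\|_\infty\ge4L$ for some $t_0\le u<t\le n$.

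**Proposition 2.** *For the instance (5.1), on $\Omega_W$, every worker with a $W$-rough order satisfies*

$$\pi_n^N(\theta_1\le3/8)\le CN^{-1/8},\qquad \hat\theta_1\ge3/8 .$$

*Its error is therefore at least $cL/W$.*

*Proof.* See Appendix A.5. ∎

If all orders are rough, the same error bound holds for every convex combination of the workers' estimates.

We now give three choices of $\xi$. The first two use the following fact. Let $S$ be the sum of $B$ draws without replacement from a population in $[-1,1]$ of size at least $2B$ and variance at least $1/2$. Then

$$\mathbb P(|S|\ge\sqrt B/4)\ge c_0\tag{5.3}$$

for an absolute constant $c_0>0$. Indeed, $\operatorname{Var}S\ge B/4$. Hoeffding's (1963) bound $\mathbb P(|S-\mathbb ES|\ge x)\le2e^{-x^2/(2B)}$ gives

$$\mathbb ES^4\le8(\mathbb ES)^4+CB^2\le C(\mathbb ES^2)^2 .$$

The Paley–Zygmund inequality for $S^2$ now yields (5.3).

### 5.1 One bump and many time blocks

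Take $k=1$. Let the column have $\lfloor n/2\rfloor$ entries equal to each of $\pm1$, and one zero if $n$ is odd. Put

$$B=\lceil(16L/a_0)^2\rceil,\qquad J=\lceil5b/c_0\rceil,\qquad W=JB\asymp L^2b .$$

Reveal the last $W$ indices backwards, in $J$ blocks of length $B$. The unrevealed population always has size at least $7n/8$, mean at most $1/7$ in absolute value, and at most one zero. Its variance is thus at least $1/2$.

By (5.2) and (5.3), each block makes the order rough with conditional probability at least $c_0$. Hence

$$\mathbb P(\sigma\text{ is not }W\text{-rough})\le(2M)^{-5}.\tag{5.4}$$

### 5.2 Many bumps and one time block

Let $d>2s$, and put

$$k=\lceil5b/c_0\rceil,\qquad W=\lceil(16Lk^{s/d}/a_0)^2\rceil\asymp L^2b^{2/\nu}.$$

Let the columns of $\xi$ be independent uniform rearrangements of the column of Section 5.1. For a fixed order, the $k$ column sums over the last $W$ indices are independent. By (5.3), all of them are below $\sqrt W/4$ in absolute value with probability at most $e^{-c_0k}\le(2M)^{-5}$. Otherwise the order is rough, by (5.2). Fubini's theorem gives a deterministic $\xi$ for which (5.4) holds.

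### 5.3 An instance for which every order is rough

Let $d>2s$ and $W=\lceil CL^{2\nu/(\nu-2)}\rceil$. Let $k$ be a power of two with $4W\le k<8W$. Let $H_1,\dots,H_k\in\{\pm1\}^k$ be the mutually orthogonal rows of a Hadamard matrix.

Assign types $l(i)\in\{1,\dots,k\}$ to the indices cyclically. Since $n\ge k$, the proportion $w_l$ of type $l$ is at most $2/k$. Define the rows of $\xi$ by

$$\xi_{i\cdot}=\frac12\Big(H_{l(i)}-\sum_lw_lH_l\Big).$$

Take any $W$ indices, possibly repeated, of which $n_l$ have type $l$. Their rows sum to $v=\frac12\sum_l(n_l-Ww_l)H_l$. Since $n_l$ is an integer and $Ww_l\le1/2$, we have $(n_l-Ww_l)^2\ge n_l/4$. Orthogonality gives

$$\|v\|_\infty^2\ge\frac{\|v\|_2^2}k=\frac14\sum_l(n_l-Ww_l)^2\ge\frac W{16}.$$

By (5.2), $\|D_{t_0,n}\|_\infty\ge a_0(8W)^{-1/\nu}\sqrt W/4$. This is at least $4L$ when the constant in $W$ is large, so every index sequence is $W$-rough.

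## 6 Conclusions

Under Assumptions 1–3, and for $d\ne2s$, the worst-case accuracy of the best PSMCO worker is set by the length of the longest final window that some worker reads in a balanced order. Independent reshuffling lengthens this window by a power of $\log M$. For $d>2s$ its length is capped, however the orders are chosen.

At $d=2s$, Remark 1 and Theorem 3 determine the least value of $\log(MN)$ only as $n^{1/3+o(1)}$. We also leave open the effect of larger mini-batches and of jitter probabilities that decay with time.

## Appendix

### A.1 Proof of Theorem 1

Put $\omega=d/s$ if $\nu=2$, and $\omega=\nu$ otherwise. Then $\omega\ge d/s$ and $\omega\ne2$. Fix $p>\max\{4,d,\nu\}$ and let

$$\phi(y)=\min\{y^\omega,y^p\}.$$

This function is increasing. It satisfies $\phi(y)\le y^\nu$, and $\phi(ty)\le t^\omega\phi(y)$ for $t\le1$. Choose $a\in(0,1/4]$ so that

$$\omega(\tfrac12+a)<1\ \text{ if }\omega<2,\qquad \omega(\tfrac12-a)>1\ \text{ if }\omega>2.$$

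We use the following theorem of Birman and Solomjak (1967). If $sp>d$, the unit ball of the Sobolev space $\mathrm W^{s,p}(\Theta)$ is bounded in the uniform norm. Moreover, for $0<\delta\le1$ it can be covered by $\exp(C\delta^{-d/s})$ uniform balls of radius $\delta$.

**Step 1: partial signs.** Take at most $m$ components. Let the $\eta_i$ be independent and equal to $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. We claim that, for all $r>0$,

$$\mathbb P\Big(\Big\|\sum\eta_if_i\Big\|_\infty\le r,\ \Big|\sum\eta_i\Big|\le r\Big)\ge e^{-C\phi(y)},\qquad y=\sqrt m/r.\tag{A.1}$$

Write $\eta=(\chi-\chi')/2$, where $\chi,\chi'$ are independent vectors of uniform signs. Let $X=(\sum\chi_if_i,\sum\chi_i)$, viewed as a pair of functions, and define $X'$ from $\chi'$ in the same way. The event in (A.1) is $\|X-X'\|_\infty\le2r$. Khintchine's inequality, applied to each derivative at each point, gives

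$$\mathbb E\|X\|^p_{\mathrm W^{s,p}}\le Cm^{p/2}.$$

If $y$ is below a small constant $y_0$, Markov's inequality bounds the failure probability by $Cy^p\le1/2$. This proves (A.1) in that case.

If $y\ge y_0$, note that $X$ lies in a Sobolev ball of radius $C\sqrt m$ with probability at least $1/2$. This ball can be partitioned into at most $e^{Cy^\omega}$ sets of uniform diameter at most $2r$. By the Cauchy–Schwarz inequality, $X$ and $X'$ fall in the same set with probability at least $\frac14e^{-Cy^\omega}$. This again gives (A.1).

**Step 2: halving.** Let $I$ be a set of $m\ge2$ indices, and let $\bar f_I$ be the mean of its components. Let $S$ be a uniform subset of $I$ of size $\lfloor m/2\rfloor$, and put

$$\Delta_I=\Big\|\sum_{i\in S}(f_i-\bar f_I)\Big\|_\infty .$$

We claim that, for a large constant $C_1\ge1$,

$$\mathbb P(\Delta_I\le Cr)\ge e^{-C\phi(\sqrt m/r)}\qquad\text{whenever } r\ge C_1m^{1/2-1/\nu}.\tag{A.2}$$

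Generate signs on $I$ in rounds $j=0,1,\dots$. In each round, every unsigned index draws a fresh $\eta_i$ and keeps it as its sign if it is nonzero. The final signs $\chi_i$ are independent and uniform.

Let $y=\sqrt m/r$ and $m_j=(3/4)^jm$, and let $J$ be the first $j$ with $m_j\le r$. For $j<J$ put

$$r_j=r\max\{(m_j/m)^a,(r/m_j)^a\},\qquad y_j=\sqrt{m_j}/r_j .$$

Then $\sum_{j<J} r_j\le Cr$. Also $y_j\le(m_j/m)^{1/2-a}y$, so $\sum_{j<J}\phi(y_j)\le C\phi(y)$.

We next check that $y_j^\omega\le C_1^{-\omega}m_j$. For $\omega>2$, this follows from $y_j^\omega\le(m_j/m)y^\omega$ and $y^\omega\le C_1^{-\omega}m$. For $\omega<2$, it follows from $y_j\le m_j^{1/2+a}/C_1$.

Say that round $j$ succeeds if its two sums in (A.1) are at most $r_j$ and at most $m_{j+1}$ indices remain unsigned. Condition on the success of the earlier rounds. By Hoeffding's inequality, the second requirement fails with probability at most $e^{-m_j/8}$. For large $C_1$, round $j$ therefore succeeds with probability at least

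$$e^{-C\phi(y_j)}-e^{-m_j/8}\ge e^{-C\phi(y_j)}(1-e^{-m_j/16})\ge e^{-C'\phi(y_j)}.$$

The last inequality uses $m_j\ge1$ and $\phi(y_j)\ge m_j^{-p/2}$, which holds because $r_j\le m_j$.

After $J$ successful rounds, at most $r$ indices remain unsigned. Hence, with probability at least $e^{-C\phi(y)}$, both $\|\sum\chi_if_i\|_\infty$ and $|\sum\chi_i|$ are at most $Cr$.

Adjust the set $\{i:\chi_i=1\}$ to size $\lfloor m/2\rfloor$ by adding or deleting uniformly chosen indices. By symmetry, the result is a uniform subset. On the event above, only $Cr$ indices are moved. Since

$$\sum_{\chi_i=1}(f_i-\bar f_I)=\frac12\sum_{i\in I}\chi_i(f_i-\bar f_I),$$

the claim (A.2) follows.

**Step 3: permutations.** Generate $\sigma$ by splitting $\{1,\dots,n\}$ recursively as in Step 2, always placing $S$ before $I\setminus S$. The sizes of the nodes are deterministic. We assign tolerances to some nodes and apply (A.2) conditionally, from the root downwards. All the resulting bounds hold together with probability at least $e^{-C\Sigma}$, where $\Sigma$ is the sum of the corresponding values of $\phi$. Now let $r$ be as in the theorem, and put $x=\sqrt W/r$.

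Let $I_0\subset I_1\subset\cdots$ be the initial nodes of size at least $W$, and let $n_i=|I_i|$. Then $n_0<2W$, $n_i\ge2^iW$ and $n_{i-1}\ge n_i/3$. For $i\ge1$, give $I_i$ the tolerance $C_1r(n_i/W)^{3/4}$, which is allowed in (A.2). These nodes contribute at most

$$\sum_i\phi(2^{-i/4}x)\le Cx^\nu$$

to $\Sigma$. When their bounds hold,

$$\|\bar f_{I_0}-\bar f\|_\infty\le\sum_{i\ge1}\Delta_{I_i}/n_{i-1}\le Cr/W.\tag{A.3}$$

At depth $j\ge0$ inside $I_0$ there are at most $2^j$ nodes to split. They exist only if $2^j<2W$, and their sizes are at most $m_j:=4W2^{-j}$. Put $\zeta_j=m_j/r^2$, and give these nodes the tolerance

$$rw_j+C_1m_j^{1/2-1/\nu},\qquad w_j=\begin{cases}2^{-aj}&\text{if }\nu>2,\\ \min\{\zeta_j,1/\zeta_j\}^a&\text{if }\nu=2.\end{cases}$$

By the hypothesis on $r$, the sum of these tolerances over $j$ is at most $Cr$. For $\nu>2$, the contribution of these nodes to $\Sigma$ is at most

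$$(2x)^\nu\sum_j2^{j(1-\nu(1/2-a))}\le Cx^\nu .$$

For $\nu=2$ we have $2^j=4x^2/\zeta_j$, and the contribution is at most

$$4x^2\Big(\sum_{\zeta_j\ge1}\zeta_j^{\omega(1/2+a)-1}+\sum_{\zeta_j<1}\zeta_j^{p(1/2-a)-1}\Big)\le Cx^2 .$$

Finally, let $P_I$ be the largest uniform norm of a prefix sum of the functions $f_i-\bar f_I$ along the node $I$. Each such sum equals a centred prefix sum of one child, plus $\sum_{i\in S}(f_i-\bar f_I)$ times a number in $[0,1]$. Thus

$$P_I\le\Delta_I+\max\{P_S,P_{I\setminus S}\}.$$

It follows that $P_{I_0}\le Cr$. Together with (A.3), this proves the theorem. ∎

### A.2 Proof of Lemma 1

Put $\delta=h^{1/3}$. Condition on everything that precedes the jittering step at time $t$. The number of moved particles in $Q$ is then a sum of independent Bernoulli variables, with mean

$$Nh^d\big[(1-\epsilon)\rho_{t-1}(Q)+\epsilon a_t(Q)\big],\qquad a_t(Q)\in[A^{-1},A].$$

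This mean is at least $1/(Ah)$, because $\sqrt N\ge h^{-d-1}$. By the Chernoff bound, the count is within a factor $1\pm\delta$ of its mean, except with probability $2\exp(-ch^{-1/3})$.

Given the moved particles, the resampled count in $Q$ is binomial. Its mean is at least $e^{-2}$ times the previous count, so the same bound applies to it. The bound also applies to the initial counts.

Let $\Omega_W$ be the event that these estimates hold initially and in the last $W$ iterations, for all cells and all workers. There are at most $(2W+1)Mh^{-d}$ estimates. Since $h^{-1/3}\ge cN^{1/(6d+6)}$ and $M\le\exp(N^\beta)$, we get $\mathbb P(\Omega_W)\ge1-1/N$. Each estimate is conditional on the past, so a controller does not affect the argument.

On $\Omega_W$, along the history of any worker,

$$\gamma_t(Q)=e^{O(\delta)}e^{-f_{\sigma(t)}(x_Q)}\big[\gamma_{t-1}(Q)+\epsilon a_t(Q)Z_{t-1}\big].$$

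The error factor absorbs $1-\epsilon$ and the variation of $f_{\sigma(t)}$ over $Q$. Since $W\delta\le1$, iterating gives (4.2). ∎

We record three facts for later use. The first two hold on $\Omega_W$, for $t_0\le u\le t\le n$:

$$\gamma_t(Q)\ge c\,\gamma_u(Q)e^{-F_{u,t}(x_Q)},\tag{A.4}$$

$$Z_t\ge c\,\epsilon W^{-d}Z_ue^{-\min F_{u,t}}.\tag{A.5}$$

For (A.4), compare (4.2) at times $u$ and $t$. For (A.5), the case $u=t$ is trivial. If $u<t$, keep the $u$-th term of the sum in (4.2), and add over the cells centred within $1/W$ of a minimizer of $F_{u,t}$. These cells have total volume at least $cW^{-d}$, and $F_{u,t}\le\min F_{u,t}+d$ at their centres.

The third fact is deterministic. There is a cell $\hat Q$ with

$$\|x_{\hat Q}-\hat\theta\|_\infty\le2\sqrt h,\qquad \rho_n(\hat Q)\ge c\max_Q\rho_n(Q)\ge c.\tag{A.6}$$

To see this, note that the density estimate is at least $c\max_Q\rho_n(Q)$ at any particle in the fullest cell, and hence also at $\hat\theta$. The cells centred farther than $2\sqrt h$ from $\hat\theta$ contribute at most $h^{-d}e^{-1/(2h)}$ to this value, which is negligible. The other cells contribute at most $C$ times their largest $\rho_n$, because the suprema of a standard Gaussian density over a unit grid have a bounded sum.

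### A.3 Proof of Proposition 1

Subtracting a common constant from the components changes neither the algorithm nor the validity of (4.2). We may thus assume that $\min\bar f=0$. Put $r=L/10$, so that $\|D_{u,t}\|_\infty\le r$ throughout the window.

Summing (4.2) over cells gives $Z_t\le Ce^r(1+\epsilon\sum_{u<t}Z_u)$. Since $Ce^r\epsilon W\le1/2$, this and (A.5) yield

$$\max_tZ_t\le Ce^r,\qquad Z_n\ge c\,\epsilon W^{-d}e^{-r}.\tag{A.7}$$

Let $\lambda=2L/W$, and call a cell *bad* if $\bar f(x_Q)\ge\lambda$. For a bad cell, (4.2) gives

$$\gamma_t(Q)\le Ce^r\Big[\rho_{t_0}(Q)e^{-\lambda(t-t_0)}+\epsilon\sum_{u=t_0}^{t-1}Z_ue^{-\lambda(t-u)}\Big].\tag{A.8}$$

We bound $Z_ue^{-\lambda(n-u)}$ by splitting $Z_u$ over the cells. By (A.4), the cells that are not bad contribute at most $Ce^rZ_n$. By (A.8) and (A.7), the bad cells contribute at most

$$Ce^r(e^{-\lambda W}+\epsilon We^r)\le C\epsilon We^{2r}\le CW^{d+1}e^{3r}Z_n .$$

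Hence $Z_ue^{-\lambda(n-u)}\le CW^{d+1}e^{3r}Z_n$ for every $u$ in the window. Substituting this into (A.8) at $t=n$, we obtain for every bad cell

$$\rho_n(Q)\le Ce^r\big[h^{-d}N^{-2}/Z_n+\epsilon W^{d+2}e^{3r}\big]\le CN^{-1/20}.$$

So the cell $\hat Q$ of (A.6) is not bad. The error is at most $\lambda+2d\sqrt h\le CL/W$.

Now let $W=n$. Since $\rho_0\asymp1$, (4.2) and (A.7) give

$$ce^{-f(x_Q)}\le\gamma_n(Q)\le Ce^{-f(x_Q)}+CN^{-1/4}.$$

Because $n\sqrt h\le1$, a cell containing a minimizer has $\gamma_n\ge c$. By (A.6), $\gamma_n(\hat Q)\ge c$ as well. Therefore $f(x_{\hat Q})\le C$, and so $f(\hat\theta)\le C$. ∎

### A.4 Proof of Theorem 2

Take $r=c_1L$, with $c_1$ so small that the bound $Cr$ in Theorem 1 is at most $L/20$. Let $W=\min\{n,\lfloor c_\star W_\star\rfloor\}$. Condition (4.1) follows from Assumption 3.

We have $\log W\le2\beta L\le r/2$ when $\beta$ is small. We also have $W^{1/2-1/\nu}\le r/2$ when $c_\star$ is small and $N_0$ is large. Theorem 1, applied to the reversed order, shows that each worker has a $W$-calm order with probability at least

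$$\exp(-Cc_\star^{\nu/2}c_1^{-\nu}b)\ge(2M)^{-1/100},$$

after a further reduction of $c_\star$.

The probability that no order is calm is at most $(1-(2M)^{-1/100})^M$. For $M\le50$ this is at most $(\log100)/100<1/20$. For $M>50$ it is at most $e^{-\sqrt M}<1/20$. Lemma 1 and Proposition 1 complete the proof. ∎

### A.5 Proof of Proposition 2

In the window we have $0\le F_{u,t}-D_{u,t}\le L/10$. By (5.2), inequalities (A.4) and (A.5) give, respectively,

$$\frac{Z_t}{Z_u}\ge cN^{-1/10}e^{-\|D_{u,t}\|_\infty},\qquad \frac{Z_t}{Z_u}\ge cN^{-1/10}\epsilon W^{-d}e^{\|D_{u,t}\|_\infty}.\tag{A.9}$$

Their geometric mean does not involve the imbalance:

$$Z_t/Z_u\ge cN^{-1/10}(\epsilon W^{-d})^{1/2}.\tag{A.10}$$

Apply the second bound in (A.9) to an interval that makes the order rough, and apply (A.10) before and after that interval. This gives

$$Z_n\ge cN^{-3/10}(\epsilon W^{-d})^2N^4\ge N^2 .$$

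If the centre of $Q$ lies in $\{\theta_1\le1/2\}$, then $F_{u,n}(x_Q)\ge0$ for all $u$. By (4.2) and (A.10),

$$\rho_n(Q)\le C\Big[\frac{h^{-d}}{Z_n}+\epsilon\sum_{u=t_0}^{n-1}\frac{Z_u}{Z_n}\Big]\le C\big[N^{-1}+N^{-3/20}W^{(d+2)/2}\big]\le CN^{-1/8}.$$

These cells cover $\{\theta_1\le3/8\}$, which proves the bound on the mass. By (A.6), $\hat\theta_1\ge1/2-2\sqrt h\ge3/8$. Hence $\bar f(\hat\theta)\ge\mu/(256d)$, while $\min\bar f=0$. ∎

### A.6 Proof of Theorems 3 and 4

If $d\le2s$, use the instance of Section 5.1. If $d>2s$, use that of Section 5.2 or 5.3, according to which term attains the minimum in $W_\star$. In each case $W\asymp W_\star$. Assumption 3 and $n\ge CW_\star$ then ensure (4.1) and $n\ge8W$.

All $M$ orders are rough with probability at least $1-M(2M)^{-5}\ge31/32$. Lemma 1 and Proposition 2 now give the first claim of Theorem 3.

With a shared order, only one permutation has to be rough. The construction of Section 5.1 with $b=\log2$ then has $W\asymp L^2$, and Lemma 1 still covers all the workers.

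For Theorem 4, use Section 5.3. Every index sequence is rough, so Proposition 2 applies to every worker on $\Omega_W$. The error is at least $cL/W\asymp L^{-(d+2s)/(d-2s)}$. ∎

### A.7 Proof of Corollary 1

By Theorem 2, the condition $W_\star\ge n/c_\star$ is sufficient. If $W_\star/n$ is below a small constant, Theorem 3 gives an error in $f$ of at least $cnL/W_\star>C_\star$. Solving these two conditions for $L$ proves the first claim in (a).

The inequality $L^2b^{2/\nu}\ge cn$ forces $L+b\ge cn^{\nu/(2\nu+2)}$. Taking both $L$ and $b$ to be large multiples of $n^{\nu/(2\nu+2)}$ is sufficient and satisfies Assumption 3. This completes (a).

Part (b) follows in the same way from the shared-order statement of Theorem 3 and from Theorem 2 with $M=1$.

For (c), let $L\ge C(n^{1/2-1/\nu}+\log n)$. Then $n\le N^{2\beta}$, and Theorem 1 with $W=n$ shows that an $n$-calm order exists. By Proposition 1, a single worker using this order suffices. For $d>2s$, Theorem 4 shows that $L\ge cn^{1/2-s/d}$ is necessary. ∎

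## References

Akbas E, Sra S (2026) Boolean small-ball inequalities for discrepancy theory. arXiv:2609.20785

Akyildiz ÖD, Crisan D, Míguez J (2020) Parallel sequential Monte Carlo for stochastic gradient-free nonconvex optimization. Statistics and Computing 30:1645–1663. arXiv:1811.09469

Beck J (1981) Roth's estimate of the discrepancy of integer sequences is nearly sharp. Combinatorica 1:319–325

Birman MŠ, Solomjak MZ (1967) Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. Mathematics of the USSR-Sbornik 2:295–317

Chopin N (2002) A sequential particle filter method for static models. Biometrika 89:539–552

Crisan D, Míguez J (2018) Nested particle filters for online parameter estimation in discrete-time state-space Markov models. Bernoulli 24:3039–3086

Del Moral P, Gerber M (2026) A perturbation theory for Feynman–Kac models and their particle interpretations. arXiv:2610.21587

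Gerber M, Douc R (2022) A global stochastic optimization particle filter algorithm. Biometrika 109:937–955

Golowich N, Chen F, Rohatgi D, Singhal R, Domingo-Enrich C, Foster DJ, Krishnamurthy A (2026) Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association 58:13–30

Kuelbs J, Li WV (1993) Metric entropy and the small ball problem for Gaussian measures. Journal of Functional Analysis 116:133–157

Le Fay Y, Chopin N, Vihola M (2026) On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352

Liu J, West M (2001) Combined parameter and state estimation in simulation-based filtering. In: Sequential Monte Carlo Methods in Practice, Springer, pp 197–223

Mathews J, Schmidler SC (2022) Finite sample complexity of sequential Monte Carlo estimators on multimodal target distributions. arXiv:2208.06672

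Matoušek J (1995) Tight upper bounds for the discrepancy of half-spaces. Discrete & Computational Geometry 13:593–601

Mendelson S (2011) Discrepancy, chaining and subgaussian processes. Annals of Probability 39:985–1026

Spencer J (1985) Six standard deviations suffice. Transactions of the American Mathematical Society 289:679–706

Vergé C, Dubarry C, Del Moral P, Moulines E (2015) On parallel implementation of sequential Monte Carlo methods: the island particle model. Statistics and Computing 25:243–260
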